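# Estimating the spectral gap of a data augmentation operator at the Monte Carlo rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral gap of a Markov chain Monte Carlo algorithm governs its accuracy, but is rarely known. Qin, Hobert and Khare obtained asymptotically valid confidence intervals for the gap of a trace-class data augmentation operator, under a third moment condition on an importance weight. We remove both the moment condition and the trace-class assumption. Using $T$ draws and density evaluations, a single estimator recovers the second largest eigenvalue $\lambda_1$ with error $O_P(T^{-1/2})$ whenever the essential spectral radius is less than $\lambda_1^2$. This covers every non-trivial compact operator and every positive sampling density. A bound on the tail of the weight at one level gives finite-sample confidence intervals. It also allows a small gap $\delta$ to be estimated to relative error $\varepsilon$, with confidence $1-\alpha$, at a cost of order $\delta^{-1}\varepsilon^{-2}\log(1/\alpha)$. This order is optimal. No chain needs to be close to stationarity.

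## 1 Introduction

A Markov chain Monte Carlo (MCMC) algorithm approximates an expectation under an intractable probability density function (pdf) $\pi$ by an average along a Markov chain. When the chain is reversible, the quality of the approximation is controlled by the spectral gap, $\delta$, of its Markov operator on $L^2(\pi)$. From a square integrable start, the distance to stationarity after $k$ steps is $O((1-\delta)^k)$. Moreover, the asymptotic variance of the average is at most $(2-\delta)/\delta$ times its value under independent sampling. For the chains used in Bayesian statistics, however, $\delta$ can seldom be calculated.

Qin, Hobert and Khare (2019), henceforth QHK, showed how to bracket $\delta$ by simulation for a data augmentation (DA) algorithm. Such an algorithm alternates between the two conditionals, $\pi_{U|V}$ and $\pi_{V|U}$, of a joint pdf. Choose a positive pdf $\omega$, draw $V^*\sim\omega$ and $U^*\sim\pi_{U|V}(\cdot|V^*)$, and put
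$$W=\pi_{V|U}(V^*|U^*)/\omega(V^*).$$
The DA operator is trace-class exactly when $\mathbb EW<\infty$, and $\mathbb EW$ is then the sum of its eigenvalues $1=\lambda_0\ge\lambda_1\ge\cdots$ (QHK, Theorem 2). QHK construct unbiased estimators of the power sums $s_k=\sum_j\lambda_j^k$. By their Theorem 4, these have finite variance if
$$\mathbb EW^3=\iint\frac{\pi_{V|U}^3(v|u)\,\pi_{U|V}(u|v)}{\omega^2(v)}\,\mu(du)\,\nu(dv)<\infty. \tag{1}$$
Asymptotic confidence intervals for $\lambda_1=1-\delta$ then follow from the bounds $(s_k-1)/(s_{k-1}-1)\le\lambda_1\le(s_k-1)^{1/k}$. For fixed $k$, these intervals generally do not shrink to a point, and increasing $k$ amplifies the Monte Carlo error exponentially.

In this paper we estimate the eigenvalues without passing through power sums. Let $T$ be the total number of draws and density evaluations, and let $r_e$ be the essential spectral radius of the operator. We prove the following.

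1. An estimator with no tuning parameters has error $O_P(T^{-1/2})$ whenever $r_e<\lambda_1^2$, for every positive $\omega$ (Theorem 6). Compact operators have $r_e=0$. There is no moment, smoothness or eigenvalue separation condition, and the result extends to the other eigenvalues.
2. A bound on $\mathbb EW^{1+\gamma}$ for any $\gamma>0$ gives an estimator of $\delta$ with error of order $\sqrt{\delta\log(2/\alpha)/T}$, with probability $1-\alpha$, for every $T$ (Theorem 7 and Corollary 8). Here $\delta$ is capped at a chosen level, which may be arbitrarily close to 1. If the operator is only known to be trace-class, we obtain asymptotically valid intervals of length $O_P(T^{-1/2})$.
3. The dependence on $\delta$, $\alpha$ and $T$ is optimal, even when $W\le2$ (Theorem 9).

Several other methods are available. Random matrix estimators of the spectrum were developed by Koltchinskii and Giné (2000) for independent samples, and by Adamczak and Bednorz (2015) for Markov chains. Chakraborty and Khare (2019) adapted them to trace-class DA algorithms and proved consistency under a variance condition. The exponential inequalities of Adamczak and Bednorz and of Duchemin, De Castro and Lacour (2022) concern bounded kernels, and their constants depend on the mixing of the chain. On a finite state space, Combes and Touati (2019) analyzed the power sum method. Up to logarithms, their error bound is $T^{-(1-r)/2}$ with $r=\log\lambda_1/\log\lambda_2$. Levin and Peres (2016) and Hsu et al. (2019) achieve cost $\delta^{-1}\varepsilon^{-2}$ for finite chains, up to logarithms and a factor equal to the reciprocal of the smallest stationary probability. We know of no earlier $T^{-1/2}$ rate for general DA operators, even under (1).

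Our construction subtracts a random finite-rank operator from the Markov operator and estimates the resolvent of the remainder by random walks. Transitions with a large importance weight are left in the remainder and simulated directly, so their weights never enter an average. The tools are classical, and are credited where they appear. The method evaluates both conditional densities, whereas each of QHK's estimators needs only one. Its constants are also very large, and we make no claim about performance at practical budgets.

Section 2 fixes notation, and Section 3 reduces the problem to the estimation of a finite matrix. Section 4 constructs the finite-rank operator, and Section 5 the Monte Carlo estimator. The results listed above appear in Section 6, and examples in Section 7. Two proofs are deferred to the appendix.

## 2 Markov operators

Let $(S_U,\mu)$ and $(S_V,\nu)$ be $\sigma$-finite measure spaces with countably generated $\sigma$-algebras, and let $\pi_{U,V}$ be a finite-valued pdf on their product. After discarding null sets, we take its marginals $\pi_U,\pi_V$ and the pdf $\omega$ on $S_V$ to be finite and positive everywhere. Function spaces are real, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\pi_U)$. Define
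$$\varphi(u,v)=\frac{\pi_{U,V}(u,v)}{\pi_U(u)\pi_V(v)},\qquad h(v)=\frac{\pi_V(v)}{\omega(v)},\qquad w(u,v)=h(v)\varphi(u,v)=\frac{\pi_{V|U}(v|u)}{\omega(v)}.$$
Let $K:L^2(\pi_U)\to L^2(\pi_V)$ be the operator with kernel $\varphi$, that is,
$$K\phi(v)=\int\varphi(u,v)\phi(u)\pi_U(u)\,\mu(du).$$
It is a conditional expectation, so $\|K\|=1$. The DA operator is $P=K^*K$. The chain of latent variables has operator $Q=KK^*$, and $P^k=K^*Q^{k-1}K$.

For a bounded self-adjoint operator $A$, let $\kappa(A)$ be the dimension of its spectral subspace for $(0,\infty)$. Equivalently, $\kappa(A)$ is the supremum of the dimensions of subspaces on which the quadratic form of $A$ is positive definite. Thus $\kappa$ is monotone, additive over direct sums, and invariant under congruence by a bounded invertible operator.

Set $\lambda_j=\inf\{z\ge0:\kappa(P-z)\le j\}$ for $j\ge0$. The $\lambda_j$ that exceed $r_e$ are the leading eigenvalues of $P$, repeated according to multiplicity, and $\delta=1-\lambda_1$ in all cases. By the spectral theorem, for $z\ge0$ and $k\ge1$,
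$$\kappa(P^k-z)\le j\quad\Longleftrightarrow\quad z\ge\lambda_j^k. \tag{2}$$

We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $a\vee b$ for $\max(a,b)$. We will use the fact that the norm of an operator with a non-negative kernel cannot increase when the kernel is replaced by a smaller non-negative one.

A *call* is one draw from, or one evaluation of, $\omega$, $\pi_{U|V}(\cdot|v)$ or $\pi_{V|U}(\cdot|u)$, at arguments chosen by the user. The letter $C$ denotes absolute constants.

Since $P$ and $Q$ have the same $\lambda_j$ and $r_e$, all results remain true with $U$ and $V$ exchanged. Also, as QHK observe, if a reversible chain has transition density $p$, then the square of its operator is the DA operator of $\pi(u)p(u,v)$. Our results apply to this square whenever $p$ can be evaluated.

## 3 Counting eigenvalues

Fix $k\ge1$, $L\ge1$ and $\theta\in(0,1)$. Let $J$ be the $2n\times2n$ permutation matrix that exchanges coordinates $i$ and $n+i$ for $1\le i\le n$. Suppose that
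$$P^k=H+BJB^*,\qquad\|H\|<\theta,\qquad\|B\|^2\le L, \tag{3}$$
where $B:\mathbb R^{2n}\to L^2(\pi_U)$. For $z\ge\theta$, define the symmetric matrix
$$G(z)=B^*(z-H)^{-1}B=\sum_{t=0}^\infty z^{-t-1}G_t,\qquad G_t=B^*H^tB. \tag{4}$$
Given symmetric approximations $\hat G(z)$, set
$$\hat y_j=\inf\Big(\big\{z\in[\theta,1]:\kappa(\hat G(z)-J)\le n+j\big\}\cup\{1\}\Big). \tag{5}$$

The next result is a stable form of the Birman–Schwinger principle. Its proof uses the Schur complement argument of Haynsworth (1968).

**Proposition 1.** *Let $\eta\in(0,1]$. If (3) holds and $\|\hat G(z)-G(z)\|\le\eta/(2L)$ for all $z\in[\theta,1]$, then $|\hat y_j-(\lambda_j^k\vee\theta)|\le\eta$ for all $j$.*

*Proof.* For $|s|\le1/2$, let $J_s=J+sI$ and $A_s=H+BJ_s^{-1}B^*$. The matrix $J_s$ is invertible and has $n$ negative eigenvalues. Since $\|J_s^{-1}-J\|=|s|/(1-|s|)$, we have $\|A_s-P^k\|\le2L|s|$.

Eliminating one diagonal block or the other shows that
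$$\begin{pmatrix}H-z&B\\B^*&-J_s\end{pmatrix}$$
is congruent both to $(H-z)\oplus(G(z)-J_s)$ and to $(A_s-z)\oplus(-J_s)$. Because $H-z$ is negative definite,
$$\kappa(G(z)-J_s)=n+\kappa(A_s-z). \tag{6}$$
Take $s=\eta/(2L)$. Then $G(z)-J_s\le\hat G(z)-J\le G(z)-J_{-s}$ as quadratic forms, so (6) gives
$$\kappa(P^k-z-\eta)\le\kappa(\hat G(z)-J)-n\le\kappa(P^k-z+\eta).$$
Write $y=\lambda_j^k\vee\theta$. By (2), the inequality in (5) holds when $y+\eta\le z\le1$ and fails when $\theta\le z<y-\eta$. Since $y$ and $\hat y_j$ lie in $[\theta,1]$, the result follows. ∎

The proof also shows that bisection locates $y$ to within $2\eta$ after $O(\log(2/\eta))$ eigenvalue counts for matrices of order $2n$.

## 4 Truncation and a finite-rank approximation

We now construct the decomposition (3). Put
$$I_L(u,v)=1\{w(u,v)\le L\},\qquad\varphi_L=\varphi I_L,\qquad w_L=wI_L,\qquad c_v=\sqrt{h(v)}\,\varphi_L(\cdot,v).$$
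For every $v$,
$$\|c_v\|^2=\int w_L(u,v)\,\pi_{U|V}(u|v)\,\mu(du)\le L. \tag{7}$$
The operator $K_L$ with kernel $\varphi_L$ is therefore Hilbert–Schmidt, with $\|K_L\|_{HS}^2=\int\|c_v\|^2\omega(v)\,\nu(dv)\le L$. Define
$$A_{k,L}=K_L^*Q^{k-1}K_L,\qquad R_{k,L}=P^k-A_{k,L},$$
and let $\tau_k(L)=\|R_{k,L}\|$ and $\tau(L)=\sup_k\tau_k(L)$.

The operator $R_{k,L}$ is sub-Markov and easy to simulate. Run $k$ iterations of the DA algorithm from $u$, with latent draws $V_1,\dots,V_k$ and final state $U'$. Then
$$R_{k,L}\phi(u)=\mathbb E\big[\{1-I_L(u,V_1)I_L(U',V_k)\}\,\phi(U')\big]. \tag{8}$$

**Proposition 2.** *For every DA operator and every positive $\omega$:*

*(i) $\tau_1(L)\to r_e$ as $L\to\infty$.*

*(ii) $\tau(L)^2\le4\min\{\tau_1(L),\ \mathbb E[W1\{W>L\}]\}$.*

*In particular, $\tau(L)\to0$ if and only if $P$ is compact.*

*Proof.* Part (i) is proved in Appendix A. For (ii), let $\bar K=K-K_L$. Then
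$$R_{k,L}=\bar K^*Q^{k-1}K+K_L^*Q^{k-1}\bar K,$$
so $\tau(L)\le2\|\bar K\|$. The operator $R_{1,L}-\bar K^*\bar K=\bar K^*K_L+K_L^*\bar K$ has a non-negative kernel, whence $\|\bar K\|^2\le\tau_1(L)$. Finally, $\varphi^2\pi_U\pi_V=w\,\pi_{U|V}\,\omega$, so $\|\bar K\|_{HS}^2=\mathbb E[W1\{W>L\}]$. ∎

We approximate $A_{k,L}$ by sampling, in the spirit of Frieze, Kannan and Vempala (2004). Draw $v_1,\dots,v_n$ independently from $\omega$. Obtain $v_{n+i}$ from $v_i$ by running $k-1$ steps of the latent chain, independently for each $i$. We call $(v_1,\dots,v_{2n})$ a *batch*.

Let $\bar i$ be the index that $J$ pairs with $i$. Write $h_i=h(v_i)$, $c_i=c_{v_i}$ and
$$\beta_{ij}=\frac{\sqrt{h_ih_j}}{h_i+h_j}\le\frac12.$$
These weights will combine a path with its time reversal, as in the balance heuristic of Veach and Guibas (1995). They are the reason that no bound on $h$ or $1/h$ is needed.

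Let $B$ map the $i$th coordinate vector to $(\beta_{i\bar i}/n)^{1/2}c_i$, and put
$$F=BJB^*,\qquad H=P^k-F.$$
By (7), $\|B\|^2\le\|B\|_{HS}^2\le L$. We have $F\phi(u)=\int f(u,u')\phi(u')\,\mu(du')$, where
$$f(u,u')=\frac1n\sum_{i=1}^{2n}\frac{h_{\bar i}}{h_i+h_{\bar i}}\,w_L(u,v_i)\,I_L(u',v_{\bar i})\,\pi_{U|V}(u'|v_{\bar i}). \tag{9}$$

**Proposition 3.** *The kernel of $F$ is pointwise unbiased for that of $A_{k,L}$, and $\mathbb E\|F-A_{k,L}\|_{HS}^2\le L^2/n$.*

*Proof.* With respect to $\pi_U\times\pi_U$, the kernel of $F$ is the average of the $n$ independent and identically distributed (iid) functions
$$Z_i(u,u')=\beta_{i\bar i}\{c_i(u)c_{\bar i}(u')+c_{\bar i}(u)c_i(u')\},\qquad1\le i\le n.$$
By (7), each has $L^2$ norm at most $L$. Let $m(dv,dv')=\pi_V(v)\,\nu(dv)\,Q^{k-1}(v,dv')$. Then
$$\mathbb EZ_1(u,u')=\int\frac{h(v')}{h(v)+h(v')}\big\{\varphi_L(u,v)\varphi_L(u',v')+\varphi_L(u,v')\varphi_L(u',v)\big\}\,m(dv,dv').$$
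The measure $m$ is symmetric by reversibility. Exchanging $v$ and $v'$ in the second term leaves $\int\varphi_L(u,v)\varphi_L(u',v')\,m(dv,dv')$, which is the kernel of $A_{k,L}$. The variance bound follows from independence. ∎

Call a batch *good* if $\|F-A_{k,L}\|_{HS}\le3L/\sqrt n$. By Markov's inequality, this has probability at least $8/9$.

## 5 Monte Carlo estimation

Fix $q\in[1/2,1)$, and take
$$n=\bigg\lceil\bigg(\frac{64L^2}{(1-q)^2\theta^2}\bigg)^2\bigg\rceil. \tag{10}$$
The only condition used in this section is
$$\tau_k(L)\le q^4\theta^2. \tag{11}$$

Hold a batch fixed. We estimate the matrices $G_t$ by a weighted random walk of von Neumann–Ulam type (Forsythe and Leibler, 1950). Heinrich and Mathé (1993) combined such Monte Carlo methods with deterministic approximation to solve integral equations with smooth kernels. The two moves below correspond to the two terms in
$$H=R_{k,L}+(A_{k,L}-F).$$

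---

**Algorithm 1: A weighted walk of length $t$ from $v_i$.**

1. Draw $X_0\sim\pi_{U|V}(\cdot|v_i)$, and set $Y_0=I_L(X_0,v_i)$.
2. For $s=1,\dots,t$, make move (a) with probability $q$, and move (b) otherwise.

   (a) Run $k$ DA iterations from $X_{s-1}$, with latent draws $V_1,\dots,V_k$ and final state $X_s$. Set
   $$Y_s=Y_{s-1}\{1-I_L(X_{s-1},V_1)I_L(X_s,V_k)\}/q.$$

   (b) Draw a fresh batch $(\tilde v_l)$, and define $\tilde f$ from it by (9). Draw $X_s$ from the mixture
   $$g=\frac1{4n}\sum_{l=1}^{2n}\{\pi_{U|V}(\cdot|v_l)+\pi_{U|V}(\cdot|\tilde v_l)\},$$
   and set
   $$Y_s=Y_{s-1}\,\frac{\tilde f(X_{s-1},X_s)-f(X_{s-1},X_s)}{(1-q)\,g(X_s)}.$$

---

Run one walk $(X^{(i)},Y^{(i)})$ from each $v_i$, and put $D_{ij}=Y_t^{(i)}w_L(X_t^{(i)},v_j)$. Define the symmetric matrix $\Gamma_t$ by
$$\Gamma_t(i,j)=\frac{(\beta_{i\bar i}\beta_{j\bar j})^{1/2}}n\,\beta_{ij}\,(D_{ij}+D_{ji}). \tag{12}$$

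Although $h$ involves the unknown marginal $\pi_V$, every ratio that we need can be computed. Call $u$ and $v$ adjacent if $\pi_{U,V}(u,v)>0$. In that case
$$\pi_U(u)/\pi_V(v)=\pi_{U|V}(u|v)/\pi_{V|U}(v|u).$$
Consecutive conditional draws are almost surely adjacent, so $h_i/h_{\bar i}$ is obtained from a telescoping product.

The factor $\beta_{ij}$ in (12) is needed only if $D_{ij}$ or $D_{ji}$ is non-zero. If $D_{ij}\ne0$, then $v_i$ is adjacent to $X_0$ and $X_t$ is adjacent to $v_j$. Each $X_{s-1}$ is also joined to $X_s$ by a recorded path of $2k$ adjacent pairs. In move (a) this is the simulated path, and in move (b) it is supplied by any non-zero term of $f$ or $\tilde f$. Hence $h_i/h_j$ telescopes as well. Each move costs at most $Cnk$ calls, so one copy of $\Gamma_t$ costs at most $Cn^2k(t+1)$ calls.

The following theorem takes the place of QHK's finite variance theorem. The second moments decay geometrically, fast enough to offset the factors $z^{-t-1}$ in (4).

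**Theorem 4.** *Assume (11), and condition on a good batch. Then (3) holds, and for every $t\ge0$,*
$$\mathbb E\Gamma_t=G_t,\qquad\mathbb E\|\Gamma_t\|_{HS}^2\le L^2(q\theta)^{2t}.$$

*Proof.* By (10) and (11),
$$\|H\|\le q^4\theta^2+3L/\sqrt n\le(q^4+1-q)\theta^2<\theta,$$
so (3) holds.

By (9), both $f(u,u')$ and $\tilde f(u,u')$ lie between $0$ and $4Lg(u')$. Thus each $Y_s$ is bounded, and
$$(\tilde f-f)^2/g\le4L|\tilde f-f|\quad\text{wherever }g>0.$$
Define
$$\Delta\phi(u)=\int\mathbb E|\tilde f(u,u')-f(u,u')|\,\phi(u')\,\mu(du'),\qquad\mathcal M=\frac1qR_{k,L}+\frac{4L}{1-q}\Delta.$$
Let $\mathcal F_s$ be the history of the walk through step $s$. For bounded $\phi$, (8) and Proposition 3 give
$$\mathbb E[Y_s\phi(X_s)\mid\mathcal F_{s-1}]=Y_{s-1}H\phi(X_{s-1}). \tag{13}$$
If also $\phi\ge0$, then
$$\mathbb E[Y_s^2\phi(X_s)\mid\mathcal F_{s-1}]\le Y_{s-1}^2\,\mathcal M\phi(X_{s-1}). \tag{14}$$

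Taking the absolute value of a kernel does not change its Hilbert–Schmidt norm. By Minkowski's inequality, Proposition 3 and goodness of the batch,
$$\|\Delta\|\le\mathbb E\|\tilde F-F\|_{HS}\le4L/\sqrt n,$$
where $\tilde F$ is the operator of the fresh batch. Since $q^2\ge1/4$,
$$\|\mathcal M\|\le q^3\theta^2+\frac{16L^2}{(1-q)\sqrt n}\le q^3\theta^2+\frac{(1-q)\theta^2}4\le q^2\theta^2.$$

For the walk from $v_i$,
$$\mathbb E[Y_0\phi(X_0)]=\mathbb E[Y_0^2\phi(X_0)]=h_i^{-1/2}\langle c_i,\phi\rangle.$$
Also, $w_L(\cdot,v_j)=h_j^{1/2}c_j$ and $w_L^2\le Lw_L$. The kernels $H$ and $\mathcal M$ map bounded functions to bounded functions, so (13) and (14) may be iterated. With (7), this yields
$$\mathbb ED_{ij}=\sqrt{h_j/h_i}\,\langle c_i,H^tc_j\rangle$$
and
$$\mathbb ED_{ij}^2\le L\sqrt{h_j/h_i}\,\langle c_i,\mathcal M^tc_j\rangle\le L^2(q\theta)^{2t}\sqrt{h_j/h_i}.$$
Now $\beta_{ij}(\sqrt{h_j/h_i}+\sqrt{h_i/h_j})=1$, and $H$ is self-adjoint. Therefore $\beta_{ij}(D_{ij}+D_{ji})$ has mean $\langle c_i,H^tc_j\rangle$, which proves unbiasedness. Its second moment is at most
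$$2\beta_{ij}^2(\mathbb ED_{ij}^2+\mathbb ED_{ji}^2)\le2\beta_{ij}L^2(q\theta)^{2t}\le L^2(q\theta)^{2t}.$$
The first factor in (12) is at most $1/(2n)$, and there are $4n^2$ entries. Summing over them completes the proof. ∎

Because the second moments decay, few long walks are needed.

---

**Algorithm 2: Estimating $\lambda_j^k\vee\theta$, given $k$, $L$, $\theta$, $q$, $\eta\in(0,1]$ and $\alpha\in(0,1)$.**

1. Draw a batch with $n$ as in (10), and set $N=\lceil\{48L^2/(\theta(1-q)\eta)\}^2\rceil$.
2. For $t\ge0$, let $\hat G_t$ be the average of $N_t=\lfloor Nq^t\rfloor$ copies of $\Gamma_t$, independent given the batch. Set $\hat G_t=0$ if $N_t=0$.
3. Put $\hat G(z)=\sum_tz^{-t-1}\hat G_t$, and compute $\hat y_j$ from (5).
4. Perform steps 1–3 independently $r$ times, where $r$ is the least odd integer with $r\ge8\log(1/\alpha)$. For each $j$, return the median of the results.

---

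**Theorem 5.** *Algorithm 2 always makes at most*
$$C\,\frac{L^{12}}{\theta^{10}(1-q)^{12}}\cdot\frac{k\log(2/\alpha)}{\eta^2}$$
*calls. If (11) holds, then with probability at least $1-\alpha$, its output is within $\eta$ of $\lambda_j^k\vee\theta$ for every $j$.*

*Proof.* Steps 1–3 cost at most $C\sum_tNq^tn^2k(t+1)=CNn^2k/(1-q)^2$ calls. Substituting the values of $N$, $n$ and $r$ gives the first claim.

Assume (11) and condition on a good batch. If $N_t\ge1$, then $N_t\ge Nq^t/2$, and Theorem 4 gives
$$\mathbb E\|\hat G_t-G_t\|_{HS}^2\le\frac{2L^2(q\theta)^{2t}}{Nq^t}.$$
If $N_t=0$, the same bound holds, because $Nq^t<1$ and $\|G_t\|_{HS}\le L(q\theta)^t$. Consequently,
$$\mathbb E\sup_{z\in[\theta,1]}\|\hat G(z)-G(z)\|\le\frac{\sqrt2L}{\theta\sqrt N}\sum_{t\ge0}q^{t/2}\le\frac{3L}{\theta(1-q)\sqrt N}\le\frac\eta{16L}.$$
By Markov's inequality and Proposition 1, one pass through steps 1–3 fails with unconditional probability at most $1/9+1/8<1/4$. By Hoeffding's inequality, the probability that at least half of the passes fail is at most $e^{-r/8}\le\alpha$. ∎

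## 6 Efficiency of the method

By Proposition 2, condition (11) with $k=1$ holds for some $L$ and $q$ as soon as $r_e<\theta^2$. Our main result shows that the user need not know any of these parameters. The final selection rule in its proof is that of Lepski (1990).

**Theorem 6.** *Fix $j\ge1$. There is an estimator $\hat\lambda_{j,T}$, making at most $T$ calls and using no other information about the chain, such that*
$$\hat\lambda_{j,T}-\lambda_j=O_P(T^{-1/2})\qquad\text{as }T\to\infty$$
*for every DA operator with $r_e<\lambda_j^2$ and every positive $\omega$. In particular, this holds for every non-zero eigenvalue of a compact DA operator.*

*Proof.* For integers $l\ge2$, let $\eta_l=al^{19}/\sqrt T$, where $a$ is an absolute constant. We use the levels $l$ with $\eta_l\le1/l$. They form a set $\{2,\dots,l_T\}$ with $l_T\to\infty$. (If the set is empty, return 1.)

At level $l$, run Algorithm 2 for each $\theta\in\{1/l,\dots,(l-1)/l\}$, with
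$$k=1,\qquad L=l,\qquad q=1-1/l,\qquad\eta=\eta_l,\qquad\alpha=2^{-l}/l.$$
By Theorem 5, this costs at most $Cl^{36}/\eta_l^2$ calls. Choose $a$ so that this is at most $T/l^2$. The total cost is then less than $T$.

Denote the outputs at level $l$ by $\hat y(\theta)$. Let $\tilde\lambda_l=\hat y(\theta)$ for the largest grid point $\theta$ with $\hat y(\theta)>\theta+\eta_l$, and let $\tilde\lambda_l=0$ if there is none.

By Proposition 2(i), there is an $l_0$ such that, for all $l\ge l_0$,
$$\lambda_j>3/l\qquad\text{and}\qquad\tau_1(l)\le(1-1/l)^4(\lambda_j-3/l)^2.$$
Fix $l\in[l_0,l_T]$, and let $\theta^*$ be the grid point in $[\lambda_j-3/l,\lambda_j-2/l)$. Condition (11) holds for all $\theta\ge\theta^*$. With probability at least $1-2^{-l}$, all the corresponding runs are accurate to within $\eta_l$.

On this event, $\hat y(\theta^*)\ge\lambda_j-\eta_l>\theta^*+\eta_l$, so the selected $\theta$ is at least $\theta^*$. It satisfies $\lambda_j\vee\theta\ge\hat y(\theta)-\eta_l>\theta$, and hence $\lambda_j\vee\theta=\lambda_j$. Thus
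$$\mathbb P(|\tilde\lambda_l-\lambda_j|>\eta_l)\le2^{-l},\qquad l_0\le l\le l_T.$$

Let $\hat l$ be the least level $l$ such that $|\tilde\lambda_l-\tilde\lambda_m|\le2\eta_m$ for all $m\in[l,l_T]$, and set $\hat\lambda_{j,T}=\tilde\lambda_{\hat l}$. Fix $l_1\ge l_0$, and take $T$ so large that $l_T\ge l_1$. With probability at least $1-2^{1-l_1}$, we have $|\tilde\lambda_m-\lambda_j|\le\eta_m$ for all $m\in[l_1,l_T]$. In that case $\hat l\le l_1$, and
$$|\hat\lambda_{j,T}-\lambda_j|\le3\eta_{l_1}=3al_1^{19}/\sqrt T.$$
Since $l_1$ can be arbitrarily large, the result follows. ∎

When the gap is small, relative error matters more than absolute error. Following Levin and Peres (2016), we handle this by searching for a power $P^k$ whose gap is of order one. Proposition 2(ii) allows a single truncation level to serve for all $k$.

Fix $\theta\in(0,1/4]$, and write $\bar\delta=\min\{\delta,1-\theta\}$. This equals $\delta$ unless $\lambda_1<\theta$.

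**Theorem 7.** *There is an absolute constant $C_*$ with the following property. Given $L\ge1$, $\alpha\in(0,1)$ and $T\ge1$, put*
$$x=C_*\frac{L^{12}}{\theta^{10}}\cdot\frac{\log(2/\alpha)}T.$$
*There is an estimator $\hat\delta\in[0,1]$, making at most $T$ calls, such that whenever $\tau(L)\le\theta^2/16$,*
$$\mathbb P\Big(|\hat\delta-\bar\delta|\le\sqrt{\bar\delta x}\Big)\ge1-\alpha.$$

*Proof.* If $x\ge1$, take $\hat\delta=0$. Otherwise, let $m$ be the least integer with $2^m\ge1/x$, so that $2^m<2/x$. All runs of Algorithm 2 below use $q=1/2$ and $j=1$. Condition (11) then holds for every $k$.

For $i=0,\dots,m$, run the algorithm with $k=2^i$, accuracy $0.1$ and failure probability $\alpha2^{i-m-2}$. If every output exceeds $0.6$, return $\hat\delta=0$.

Otherwise, let $k$ be the first power whose output is at most $0.6$. Run the algorithm afresh with this $k$, accuracy $\eta=\sqrt{kx}/8<1$ and failure probability $\alpha/2$. Call the output $\hat y$, and replace it by $\hat y\vee(1/4)$ if $k>1$. Return $\hat\delta=1-\hat y^{1/k}$.

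By Theorem 5, the number of calls is at most
$$C\frac{L^{12}}{\theta^{10}}\bigg[\sum_{i=0}^m2^i\{\log(2/\alpha)+m+2-i\}+\frac{\log(4/\alpha)}x\bigg]\le C'\frac{L^{12}}{\theta^{10}}\cdot\frac{\log(2/\alpha)}x,$$
with $C'$ absolute. This is at most $T$ if $C_*\ge C'$.

With probability at least $1-\alpha$, all runs are accurate. We work on this event. If no $k$ was selected, then $\lambda_1^{2^m}>1/2$. Hence $\bar\delta\le-\log\lambda_1\le x$, and the error is $\bar\delta\le\sqrt{\bar\delta x}$.

Suppose that $k$ was selected, and let $y=\lambda_1^k\vee\theta$, so that $y\le0.7$. If $k>1$, then $\lambda_1^{k/2}>1/2$, and so $\lambda_1^k>1/4\ge\theta$. Whether or not $k>1$, it follows that $y=(1-\bar\delta)^k$. In particular, $k\bar\delta\ge1-y\ge0.3$. The map $y\mapsto y^{1/k}$ is $(4/k)$-Lipschitz on $[1/4,1]$, and is the identity when $k=1$. Therefore
$$|\hat\delta-\bar\delta|\le\frac{4\eta}k=\frac12\sqrt{\frac xk}\le\sqrt{\bar\delta x}.\qquad∎$$

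Every compact DA operator satisfies the hypothesis for some $L$. The event in Theorem 7 implies $|\hat\delta^{1/2}-\bar\delta^{1/2}|\le x^{1/2}$, so that $\bar\delta$ lies in
$$\Big[\big\{(\hat\delta^{1/2}-x^{1/2})\vee0\big\}^2,\ (\hat\delta^{1/2}+x^{1/2})^2\Big]. \tag{15}$$
This interval has length at most $4\{(\hat\delta x)^{1/2}+x\}$. To cover $\delta$ itself, replace the right endpoint by 1 whenever it is at least $1-\theta$.

**Corollary 8.** *(i) Suppose that $\mathbb EW^{1+\gamma}\le M$ for some $\gamma>0$. Then Theorem 7 applies with $L=(1024M/\theta^4)^{1/\gamma}$, and (15) has coverage at least $1-\alpha$ for every $T$.*

*(ii) Suppose only that $P$ is trace-class. Then $L$ can be chosen by simulation, within the budget $T$, so that (15) has asymptotic coverage at least $1-\alpha$ and length $O_P(T^{-1/2})$.*

*Proof.* Write $b(L)=\mathbb E[W1\{W>L\}]$. By Proposition 2(ii), it suffices to have $b(L)\le\theta^4/1024$. Part (i) follows from $b(L)\le M/L^\gamma$.

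For (ii), simulate $\lfloor T/8\rfloor$ copies of $W$, at four calls each. Let $\hat L$ be the least positive integer at which the empirical version of $b$ is at most $\theta^4/2048$. Since $\mathbb EW<\infty$, there is an integer $L_1$ with $b(L_1)<\theta^4/2048$. Apply the law of large numbers at $L=1,\dots,L_1$. With probability tending to one, $\hat L\le L_1$ and $b(\hat L)\le\theta^4/1024$. Now condition on this pilot sample, and apply Theorem 7 with $\hat L$ and budget $\lfloor T/2\rfloor$. ∎

Condition (1) is the case $\gamma=2$ of part (i).

For fixed $L$ and $\theta$, Theorem 7 attains relative error $\varepsilon$ once $T$ is of order $\bar\delta^{-1}\varepsilon^{-2}\log(2/\alpha)$. The next result, proved in Appendix B, shows that this order is optimal for $\alpha\le1/8$. It also shows that a bound on the trace alone cannot give a finite-sample guarantee.

**Theorem 9.** *Consider randomized procedures that make at most $T$ adaptively chosen calls.*

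*(i) Let $\delta_0,\varepsilon,\alpha\in(0,1/4]$. Suppose that $\mathbb P(|\hat\delta-\delta|\le\varepsilon\delta)\ge1-\alpha$ for every DA chain on finite spaces with $\omega=\pi_V$, $w\le2$ and $\delta\in[\delta_0/2,2\delta_0]$. Then*
$$T\ge\frac{\log\{1/(4\alpha)\}}{12\,\delta_0\,\varepsilon^2}.$$

*(ii) For no finite $T$ does $\mathbb P(|\hat\delta-\delta|\le1/4)\ge2/3$ hold for every DA chain on finite spaces with uniform $\omega$ and $s_1\le3$.*

The chains in (i) have $\tau(2)=0$ and $\mathbb EW^3\le8$. We have not determined the optimal dependence on $L$, or whether Theorem 6 extends to the range $\lambda_1^2\le r_e<\lambda_1$.

## 7 Examples

### 7.1 A Gaussian chain

Let $(U,V)$ be standard bivariate normal with correlation $\rho\in(0,1)$, so that $\lambda_j=\rho^{2j}$. After rescaling, QHK's first example is the case $\rho^2=1/2$. Take $\omega=\pi_V$. Then $\mathbb EW^a=\iint\varphi^{a+1}\pi_U\pi_V$, where
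$$\varphi(u,v)\propto\exp\bigg\{\frac{\rho(u+v)^2}{4(1+\rho)}-\frac{\rho(u-v)^2}{4(1-\rho)}\bigg\}.$$
For $a>0$, this moment is finite exactly when $a<1/\rho$. Thus (1) fails for $\rho\ge1/3$. For $\rho\ge1/2$, even QHK's estimator of $s_1$ has infinite variance with this $\omega$. Theorem 6 applies for every $\rho$, and so does Corollary 8(i), with any $\gamma\in(0,1/\rho-1)$.

### 7.2 Bayesian regression models

Sufficient conditions for the trace-class property are known for the DA algorithms for probit regression (Chakraborty and Khare, 2017) and for linear regression with non-Gaussian errors (Qin and Hobert, 2018). To apply their method to these chains, QHK verify (1) or its dual separately, for particular families of sampling densities (their Propositions 7 and 9). Theorem 6 and Corollary 8(ii) require only the existing trace-class results, and allow any positive sampling density.

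### 7.3 A non-compact chain

Let $S_V=\{1,2,\dots\}$ and $S_U=\{0\}\cup S_V$. Give the pair $(0,v)$ unnormalized mass $2^{-v}$, and the pair $(v,v)$ unnormalized mass $2^{-v}\sigma_v/(1-\sigma_v)$. All other pairs have mass zero. Take $\sigma_1=\sigma_2=0.9$, and $\sigma_v=1/2$ for $v\ge3$. Then
$$Q\phi(v)=\sigma_v\phi(v)+(1-\sigma_v)\sum_{v'}2^{-v'}\phi(v').$$
Since $Q-I/2$ has finite rank, $r_e=1/2$, and $P^k$ has infinite trace for every $k$. The function $(1,-2,0,0,\dots)$ is an eigenfunction with eigenvalue $0.9$. Hence $\lambda_1^2\ge0.81>r_e$, and Theorem 6 applies.

# Appendix

## A Proof of Proposition 2(i)

The argument is a variant of the known connection between essential spectrum and uniform integrability (see Gong and Wu, 2006).

Write $R=R_{1,L}$. Since $P-R=K_L^*K_L$ is compact, $\|R\|\ge r_e$. By (8) and dominated convergence, $\|R1\|\to0$ as $L\to\infty$.

Fix $b>r_e$. The spectral subspace of $P$ for $(b,\infty)$ has a finite orthonormal basis $e_1,\dots,e_d$, and
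$$\langle P\phi,\phi\rangle\le b\|\phi\|^2+\sum_{i=1}^d\langle\phi,e_i\rangle^2\qquad\text{for all }\phi.$$
Because $R$ is self-adjoint and has a non-negative kernel, $\|R\|$ is the supremum of $\langle R\phi,\phi\rangle$ over non-negative unit vectors $\phi$. For such a $\phi$ and for $M>0$, let $\phi_1=\phi1\{\phi\le M\}$ and $\phi_2=\phi-\phi_1$. The kernel of $R$ is at most that of $P$, so
$$\begin{aligned}\langle R\phi,\phi\rangle&\le2\langle R\phi_1,\phi\rangle+\langle P\phi_2,\phi_2\rangle\\&\le2M\|R1\|+b+\sum_{i=1}^d\int_{\{\phi>M\}}e_i^2\,\pi_U\,d\mu.\end{aligned}$$
The set $\{\phi>M\}$ has stationary probability at most $M^{-2}$. The last sum therefore tends to zero as $M\to\infty$, uniformly in $\phi$. Letting $L\to\infty$, then $M\to\infty$, and then $b\downarrow r_e$ gives $\limsup_L\|R\|\le r_e$. ∎

## B Proof of Theorem 9

*Part (i).* Let $S_U=\{1,\dots,D\}\times\{-1,1\}$ and $S_V=\{-1,1\}$, and fix labels $\xi_1,\dots,\xi_D\in\{0,1\}$. Let $U=(i,s)$ be uniform. Set $V=s$ if $\xi_i=0$, and draw $V$ uniformly if $\xi_i=1$. Then $\pi_V$ is uniform, and $w\le2$ for $\omega=\pi_V$.

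Write $\bar\xi$ for the mean label. The latent chain is refreshed from the uniform distribution with probability $\bar\xi$, and otherwise stays where it is. Hence $\delta=\bar\xi$.

Each call can be answered by inspecting at most one label. Indeed, $\pi_{V|U}(\cdot|(i,s))$ depends only on $\xi_i$, and
$$\pi_{U|V}((i,s)|v)=\pi_{V|U}(v|(i,s))/D.$$
To draw from the latter, choose $i$ uniformly and then inspect $\xi_i$. Consequently, if the labels are iid Bernoulli$(p)$, then $\hat\delta$ is distributed as a randomized function of $T$ iid Bernoulli$(p)$ variables. This function does not depend on $p$.

Let $p_0=\delta_0$ and $p_1=(1+3\varepsilon)\delta_0$. Both lie in $(\delta_0/2,2\delta_0)$, and $(1+\varepsilon)p_0<(1-\varepsilon)p_1$. Test $p_0$ against $p_1$ by comparing $\hat\delta$ with a number strictly between these last two values. Since $\bar\xi\to p$ in probability as $D\to\infty$, each error probability is at most $\alpha+o(1)$.

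The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the Kullback–Leibler divergence between the hypotheses (Tsybakov, 2009, Chapter 2). Here
$$\mathrm{KL}\le T\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le12T\delta_0\varepsilon^2.$$
Letting $D\to\infty$ gives $2\alpha\ge\frac12\exp(-12T\delta_0\varepsilon^2)$, as required.

*Part (ii).* Let $S_V=\{1,\dots,D\}$ and $S_U=\{0\}\cup S_V$. Give $(0,v)$ unnormalized mass 1, give $(v,v)$ unnormalized mass $\sigma_v/(1-\sigma_v)$, and give all other pairs mass zero. Then $\pi_{V|U}$ does not depend on $\sigma$, while $\pi_{U|V}(\cdot|v)$ depends only on $\sigma_v$. Moreover,
$$Q(v,v')=\sigma_v1\{v=v'\}+\frac{1-\sigma_v}D,\qquad s_1=1+\Big(1-\frac1D\Big)\sum_v\sigma_v.$$

If every $\sigma_v$ equals $1/D$, then $s_1\le2$ and $\delta=1-1/D$. Under this model, some index $i$ has its value $\sigma_i$ inspected with probability at most $T/D$. Change that value to $1-1/D$. The law of $\hat\delta$ changes by at most $T/D$ in total variation.

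In the new model, $s_1\le3$. Functions that vanish at $i$ and sum to zero are eigenfunctions with eigenvalue $1/D$, and they span a space of dimension $D-2$. Subtracting these eigenvalues and the eigenvalue 1 from the trace leaves $1-2/D+2/D^2$. Hence $\delta\le2/D$.

For $D>\max\{6,3T\}$, the two gaps differ by more than $1/2$, while the two laws of $\hat\delta$ differ by less than $1/3$ in total variation. The stated guarantee cannot hold for both models. ∎
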